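\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Residual bounds for split equilibrium problems]{Sharp last-iterate residual bounds for Hieu's projection method with nonincreasing steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hieu's method for split equilibrium problems combines a CQ step with projected subgradient steps of length at most $\beta_n$. We study its last iterate on solvable problems, for nonincreasing steps $\beta_n\le1$ that are square summable but not summable. Let $\ell_n$ be the least number of most recent steps whose sum reaches $1$. We prove that $\dist(Ax_n,Q)=o(\ell_n^{-1/2})$. For every such step sequence this is optimal in Hilbert space, already for strictly monotone linear variational inequalities. Thus the steps $(n+1)^{-s}$, $1/2<s<1$, lower the exponent $1/2$ of the CQ algorithm to $s/2$. For these steps, with monotone bifunctions, exact subgradients of norm at most $1$ and a constant CQ parameter, restricting the dimension to $d\ge4$ improves the worst-case exponent by an amount of order $(1-s)/d$. We also show that uniformly continuous equilibrium residuals always tend to zero if and only if $\liminf\ell_n\beta_n>0$. Among the steps considered, only those of order $1/n$ guarantee both this property and the CQ rate.
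\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets in real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem \cite{CE} asks for $x\in C$ with $Ax\in Q$. Its standard solver is the CQ algorithm \cite{B}, which is the projected gradient method for
\[
h(x)=\tfrac12\dist(Ax,Q)^2 .
\]
On solvable problems its iterates satisfy $\dist(Ax_n,Q)=o(n^{-1/2})$; see \cite{DY}. Given bifunctions $f:C\times C\to\R$ and $F:Q\times Q\to\R$, the split equilibrium problem adds an equilibrium condition in each space:
\[
\begin{cases}
\text{find } x^*\in C \text{ with } Ax^*\in Q,\\
f(x^*,y)\ge0\ \ \forall y\in C,\qquad F(Ax^*,v)\ge0\ \ \forall v\in Q.
\end{cases}\tag{SEP}
\]
We write $\Omega$ for its solution set. Building on the subgradient method of Santos and Scheimberg \cite{SS}, Hieu \cite{H} proposed the following algorithm, which needs no resolvents; a related scheme appears in \cite{YMH}. We set his auxiliary parameter $\rho_n$ equal to $1$, as in his experiments.

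\begin{algorithm}[\cite{H}]\label{alg}
Start from $x_0\in C$, and for $n\ge0$ do the following.

\smallskip
\textbf{Step 1.} Put $u_n=P_Q(Ax_n)$, take $w_n\in\partial_{\epsilon_n}F(u_n,\cdot)(u_n)$, and put
\[
\gamma_n=\beta_n/\max\{1,\|w_n\|\},\qquad y_n=P_Q(u_n-\gamma_nw_n).
\]

\textbf{Step 2.} Put $z_n=P_C(x_n+\mu_nA^*(y_n-Ax_n))$.

\smallskip
\textbf{Step 3.} Take $g_n\in\partial_{\epsilon_n}f(z_n,\cdot)(z_n)$, and put
\[
\alpha_n=\beta_n/\max\{1,\|g_n\|\},\qquad x_{n+1}=P_C(z_n-\alpha_ng_n).
\]
\end{algorithm}

The weak convergence analysis in \cite{H} rests on the \emph{feasibility residual} and the \emph{equilibrium residual},
\[
r_n=\dist(Ax_n,Q),\qquad E_n=|f(z_n,x^*)|+|F(u_n,Ax^*)|\quad(x^*\in\Omega).
\]
For minimization problems, $E_n$ is the sum of the two optimality gaps. The proof of \cite[Lemma 3.3]{H} shows that $\sum r_n^2<\infty$, just as for the CQ algorithm, and that each term of $E_n$ has lower limit zero. This raises a question.

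\medskip
\noindent\emph{Can these conclusions be improved to $r_n=O(n^{-1/2})$ and $E_n\to0$?}
\medskip

We answer it for all nonincreasing steps $\beta_n\le1$ with $\sum\beta_n=\infty$ and $\sum\beta_n^2<\infty$, under the hypotheses of \cite{H} recalled in Sect.~\ref{pre}. Both answers are governed by
\[
\ell_n=\min\{\ell\ge1:\ \beta_{n-\ell}+\dots+\beta_{n-1}\ge1\}.
\]

First, $r_n=o(\ell_n^{-1/2})$, and this cannot be improved along any subsequence (Theorems \ref{upper} and \ref{lower}). The example has $F=0$ and $f(x,y)=\ip{Mx}{y-x}$, with $M$ a strictly monotone bounded linear operator on an infinite-dimensional space. For $\beta_n=(n+1)^{-s}$ the sharp exponent is therefore $s/2$. For the values $0.51\le s\le0.8$ that perform well in the experiments of \cite{H}, it lies between $0.255$ and $0.4$.

Second, we find how many dimensions this slowdown needs. Let $1/2<s<1$ and let $\mu_n$ be constant. Let $W_d(n)$ be the worst value of $r_n^2$ over monotone problems with $\dim H_1\le d$, $\dist(x_0,\Omega)\le1$ and exact subgradients of norm at most $1$. For $d\ge4$ and large $n$,
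\begin{equation}\label{dimension}
c\,n^{-s-\frac{8(1-s)}{d-3}}\ \le\ W_d(n)\ \le\ K\,n^{-s-\frac{1-s}{2d+4}},
\end{equation}
with $c,K>0$ independent of $d$ (Corollary \ref{cordim}). So dimension of order $\log n$ is necessary and sufficient to reach the dimension-free bound at time $n$. For pseudomonotone bifunctions the plane suffices. These finite-dimensional examples depend on $n$.

Third, $E_n\to0$ holds for all problems whose residual functions are uniformly continuous on bounded sets exactly when $\liminf\ell_n\beta_n>0$ (Theorem \ref{equil}). Consequently, both parts of the question have a positive answer if and only if $\beta_n$ is of order $1/n$ (Corollary \ref{harmonic}).

The closest earlier rate that we know is due to Merchav and Sabach \cite{MS}. Their bilevel method alternates a proximal gradient step on an inner objective with a subgradient step of order $n^{-s}$ on an outer one. They prove the last-iterate bound $O(n^{-s})$ for the inner objective. With inner objective $h$ this is the exponent of our upper bound, which extends theirs to (SEP) and to general nonincreasing steps. In \cite{MS} the two levels may conflict. Here they have a common solution and $r_n^2$ is summable, so one might expect a better exponent. Our main point is that there is none.

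Last-iterate bounds for the subgradient method, including their dependence on the dimension, are studied in \cite{ZG,BCCP}. A gap between last and averaged extragradient iterates is proved in \cite{GPDO}. These works concern other residuals and have no split constraint. The positive half of Theorem \ref{equil} adapts an argument of Alber, Iusem and Solodov \cite{AIS}. The negative half uses successive quarter turns through new directions, an idea from the examples of Genel and Lindenstrauss \cite{GL} and Hundal \cite{Hu}.

Sect.~\ref{pre} fixes the hypotheses. Sects.~\ref{secupper} and \ref{seclower} prove the upper and lower bounds for $r_n$. Sect.~\ref{secequil} treats $E_n$, and Sect.~\ref{remarks} comments on the scope of the examples.

\section{Preliminaries}\label{pre}

The parameters $L>0$, $\{\beta_n\}$, $\{\epsilon_n\}$ and $\{\mu_n\}$ are fixed in advance, subject to the following conditions.

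\smallskip
\noindent C1. $1\ge\beta_0\ge\beta_1\ge\dots>0$, \ $\sum\beta_n=\infty$, \ $\sum\beta_n^2<\infty$.

\noindent C2. $\epsilon_n\ge0$ and $\sum\beta_n\epsilon_n<\infty$.

\noindent C3. $\|A\|\le L$ and $0<\underline\mu\le\mu_n\le L^{-2}$.
\smallskip

Here $g\in\partial_\epsilon f(x,\cdot)(x)$ means that $f(x,y)+\epsilon\ge\ip g{y-x}$ for all $y\in C$. A bifunction is \emph{monotone} if $f(x,y)+f(y,x)\le0$, and \emph{pseudomonotone} if $f(x,y)\ge0$ implies $f(y,x)\le0$. We impose the following on $f$, and likewise on $F$.

\smallskip
\noindent A1. $f$ is pseudomonotone and vanishes on the diagonal.

\noindent A2. Each $f(x,\cdot)$ is convex and lower semicontinuous, and each $f(\cdot,y)$ is weakly upper semicontinuous.

\noindent A3. The subgradients selected by the algorithm form a bounded sequence.

\noindent A4. If $f(x,\cdot)\ge0$ on $C$ and $f(y,x)=0$, then $f(y,\cdot)\ge0$ on $C$.
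\smallskip

These are the hypotheses of \cite{H}, with A3 in the form given in \cite[Remark 3]{H}. A \emph{run} is an execution of Algorithm \ref{alg} under C1--C3 and A1--A4 on a problem with $\Omega\ne\emptyset$.

The letters $c,K$ denote positive constants that may change from line to line. They depend only on the parameters, and never on the problem, its dimension or $n$. We write $a_n\asymp b_n$ if $a_n/b_n$ eventually stays between two positive constants.

We use the following standard facts. The function $h$ is convex, its gradient $\nabla h=A^*(I-P_Q)A$ is $L^2$-Lipschitz, and $I-\mu\nabla h$ is nonexpansive for $0\le\mu\le L^{-2}$. From \cite{H} we need only one estimate.

\begin{lemma}[{\cite[Lemma 3.2]{H}}]
For every run, every $x^*\in\Omega$ and every $n\ge0$,
\begin{align*}
\|x_{n+1}-x^*\|^2\le{}&\|x_n-x^*\|^2-\mu_nr_n^2-\|x_{n+1}-z_n\|^2+2\alpha_nf(z_n,x^*)\\
&+2\mu_n\gamma_nF(u_n,Ax^*)+2(1+\mu_n)(\beta_n\epsilon_n+\beta_n^2).
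\end{align*}
\end{lemma}

Both bifunction values here are nonpositive by A1. Summation therefore gives
\begin{equation}\label{energy}
\begin{split}
\sup_n\|x_n-x^*\|^2+\sum_n\bigl(r_n^2+\alpha_n|f(z_n,x^*)|&+\gamma_n|F(u_n,Ax^*)|\bigr)\\
&\le K(1+\|x_0-x^*\|^2).
\end{split}
\end{equation}

Put $\tau_n=\sum_{k<n}\beta_k$. The number $\ell_n$ is defined as soon as $\tau_n\ge1$, which we assume whenever it appears.

\begin{lemma}\label{ell}
The following hold.

{\rm(i)} $1\le\tau_n-\tau_{n-\ell_n}\le2$ and $\ell_{n+1}\le\ell_n+1$.

{\rm(ii)} $1/\beta_{n-\ell_n}\le\ell_n\le\min\{n,\lceil1/\beta_n\rceil\}$. Moreover, $n-\ell_n\to\infty$ and $\ell_n\to\infty$.

{\rm(iii)} $\beta_k\le4/\ell_n$ for $k\ge n-\ell_n/2$.

{\rm(iv)} $\tau_n-\tau_k\ge\lfloor(n-k)/\ell_n\rfloor$ for $0\le k\le n$.
\end{lemma}

\begin{proof}
Part (i) follows from the minimality of $\ell_n$ and from $\beta_k\le1$. The inequalities in (ii) hold because the steps are nonincreasing. Since $\tau_{n-\ell_n}\ge\tau_n-2\to\infty$, we get $n-\ell_n\to\infty$, and then $\ell_n\to\infty$.

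In (iii), at least half of the terms $\beta_{n-\ell_n},\dots,\beta_{n-1}$ are at least $\beta_k$, and their sum is at most $2$. For (iv), every block of $\ell_n$ consecutive steps before time $n$ has sum at least $1$.
\end{proof}

By (ii), $\ell_n\asymp n^s$ when $\beta_n=(n+1)^{-s}$ and $1/2<s\le1$.

\section{Upper bounds for the feasibility residual}\label{secupper}

Write $h_n=h(z_n)$ and $\Delta_n=z_n-z_{n-1}$. A subgradient step can have length $\beta_n$, but the next lemma shows that one iteration increases $h_n$ only to second order.

\begin{lemma}\label{descent}
For every run and every $n\ge1$:

{\rm(i)} $h_n+c\|\Delta_n\|^2\le h_{n-1}+K\beta_{n-1}^2$;

{\rm(ii)} $h(y)\ge h_n-K(\|\Delta_n\|+\beta_{n-1})\|y-z_n\|$ for all $y\in C$;

{\rm(iii)} $|r_n-\sqrt{2h_{n-1}}|\le L\beta_{n-1}$, and $\sum_kh_k\le K(1+\dist(x_0,\Omega)^2)$.
\end{lemma}

\begin{proof}
We have $\|x_n-z_{n-1}\|\le\beta_{n-1}$ and $\|y_n-u_n\|\le\beta_n$. The first inequality and \eqref{energy} give (iii).

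The point projected in Step 2 is $(I-\mu_n\nabla h)(x_n)+\mu_nA^*(y_n-u_n)$. Hence
\[
z_n=P_C(z_{n-1}-\mu_n\nabla h(z_{n-1})+e_n),\qquad\|e_n\|\le K\beta_{n-1}.
\]
The variational characterization of $P_C$ yields
\begin{equation}\label{proj}
\mu_n\ip{\nabla h(z_{n-1})}{y-z_n}\ge\ip{e_n-\Delta_n}{y-z_n}\qquad(y\in C).
\end{equation}
Take $y=z_{n-1}$. Since $\mu_n\nabla h$ is $1$-Lipschitz,
\begin{align*}
\mu_n(h_n-h_{n-1})&\le\mu_n\ip{\nabla h(z_{n-1})}{\Delta_n}+\tfrac12\|\Delta_n\|^2\\
&\le\ip{e_n}{\Delta_n}-\tfrac12\|\Delta_n\|^2\le\|e_n\|^2-\tfrac14\|\Delta_n\|^2 .
\end{align*}
This is (i). For (ii), combine \eqref{proj} with $h(y)\ge h_n+\ip{\nabla h(z_n)}{y-z_n}$ and $\|\nabla h(z_n)-\nabla h(z_{n-1})\|\le L^2\|\Delta_n\|$.
\end{proof}

\begin{theorem}\label{upper}
Every run satisfies $r_n^2+h_{n-1}=o(1/\ell_n)$. Moreover, whenever $\ell_n\ge2$,
\[
r_n^2\le K(1+\dist(x_0,\Omega)^2)/\ell_n .
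\]
\end{theorem}

\begin{proof}
Let $p$ be an integer with $1\le p\le\ell_n/2$. By Lemmas \ref{descent}(i) and \ref{ell}(iii), $h_{n-1}\le h_k+Kp/\ell_n^2$ for $n-p\le k<n$. Average over $k$ and apply Lemma \ref{descent}(iii) to obtain
\[
r_n^2+h_{n-1}\le\frac Kp\sum_{k=n-p}^{n-1}h_k+\frac{Kp}{\ell_n^2}.
\]
The choice $p=\lfloor\ell_n/2\rfloor$ gives the uniform bound.

Now take $p=\lfloor\theta\ell_n\rfloor$ with $0<\theta\le1/2$ fixed. The sum tends to zero because $n-\ell_n\to\infty$. Thus $\limsup\ell_n(r_n^2+h_{n-1})\le K\theta$, and $\theta$ is arbitrary.
\end{proof}

For monotone problems in a fixed dimension, a pigeonhole argument of the kind used in Poincar\'e's recurrence theorem gives more. A large value of $h$ must have been nearly attained many times before, and summability limits how often that can happen.

\begin{theorem}\label{upperdim}
Let $\beta_n=(n+1)^{-s}$ with $1/2<s<1$, let $\epsilon_n=0$, and let $\mu_n=\mu$ be constant. Let $W_d(n)$ be the supremum of $r_n^2$ over all runs with $f$ and $F$ monotone, $\dim H_1\le d$, $\dist(x_0,\Omega)\le1$, and $\|g_k\|,\|w_k\|\le1$ for all $k$. Then
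\[
W_d(n)\le Kn^{-s-\frac{1-s}{2d+4}}\qquad(d\ge1,\ n\ge4).
\]
\end{theorem}

\begin{proof}
In such a run $\alpha_k=\gamma_k=\beta_k$. By \eqref{energy} and Lemma \ref{descent}, all $x_k$ and $z_k$ lie in one ball of radius $R\le K$, and $\sum h_k\le K$. Put
\[
b=n^{-s},\qquad T=n^{1-s},\qquad\delta=T^{-1/(2d+4)},\qquad N=\lfloor\delta\sqrt T/(4b)\rfloor .
\]
Since $b\le1/T$ and $T^{-1/2}\le\delta\le1$, we have
\begin{equation}\label{scales}
N\le n/4,\qquad N^2b/n\le\delta^2,\qquad Nb^2\le\delta^2,\qquad b\le\delta .
\end{equation}
By Lemma \ref{descent}(iii), it suffices to show that $h_{n-1}\le Kb\delta$.

\emph{Close iterates stay close.} Let $i\le j$. Monotonicity of $f$ gives $\ip{g_i-g_j}{z_i-z_j}\ge0$. Writing $\beta_ig_i-\beta_jg_j=\beta_j(g_i-g_j)+(\beta_i-\beta_j)g_i$, we get
\[
\|x_{i+1}-x_{j+1}\|^2\le\|z_i-z_j\|^2+K(\beta_i-\beta_j+\beta_i^2).
\]
The same argument for $F$, together with $\|u_i-u_j\|\le\|A(x_i-x_j)\|$, gives
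\[
\|y_i-y_j\|^2\le\|A(x_i-x_j)\|^2+K(\beta_i-\beta_j+\beta_i^2).
\]
Since $\mu\|A\|^2\le1$, all $x\in H_1$ and $y\in H_2$ satisfy
\[
\|x+\mu A^*(y-Ax)\|^2\le\|x\|^2+\mu(\|y\|^2-\|Ax\|^2).
\]
Hence $\|z_i-z_j\|^2\le\|x_i-x_j\|^2+K(\beta_i-\beta_j+\beta_i^2)$.

Let $J\subset[n/4,n]$ be an interval of length $N$. For $i,j\in J$ these error terms are at most $K(Nb/n+b^2)$. Iterating at most $N$ times and using \eqref{scales}, we find
\begin{equation}\label{close}
\|z_{i+t}-z_{j+t}\|^2\le\|z_i-z_j\|^2+K\delta^2\qquad(t\ge0;\ i,j,i+t,j+t\in J).
\end{equation}

\emph{A point with small slope.} If $h_k\le h_{k-1}$ for all $k\in[n/2,n-1]$, then $h_{n-1}\le K/n=Kb/T\le Kb\delta$, as required. Otherwise let $k$ be the largest index in this range with $h_k>h_{k-1}$. Then $h_{n-1}\le h_k$. Lemma \ref{descent}(i) gives $\|\Delta_k\|\le Kb$, so Lemma \ref{descent}(ii) gives
\begin{equation}\label{slope}
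h_k\le h_j+Kb\|z_j-z_k\|\qquad\text{for all }j.
\end{equation}

\emph{Counting returns.} A ball of radius $R$ in $\R^d$ can be covered by at most $\delta^{-d}$ balls of radius $3\delta R$. So there is a set of indices $I\subset[k-N,k]$ with $|I|\ge(N+1)\delta^d$ such that the points $z_j$, $j\in I$, are within $6\delta R$ of each other.

Put $t=k-\max I$. By \eqref{close}, $\|z_{j+t}-z_k\|\le K\delta$ for all $j\in I$. Averaging \eqref{slope} over the distinct indices $j+t$, we obtain
\[
h_k\le\frac K{(N+1)\delta^d}+Kb\delta\le\frac{Kb}{\delta^{d+1}\sqrt T}+Kb\delta\le Kb\delta,
\]
because $\delta^{d+2}\sqrt T=1$.
\end{proof}

\section{Lower bounds for the feasibility residual}\label{seclower}

All our examples have $F=0$ and $w_n=0$. Replacing $(A,Q,\mu_n)$ by $(A/L,Q/L,L^2\mu_n)$ then leaves the iterates unchanged. We may therefore assume $L=1$ in the constructions.

A \emph{model problem} on a Hilbert space $H$ is given by a linear operator $M$ and a finite or countable family of \emph{constraints} $(a_i,q_i,\lambda_i)$. We require
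\[
\|M\|\le1,\quad\ip{Mx}x>0\ \ (x\ne0),\quad\|a_i\|=1,\quad q_i\ge0,\quad\lambda_i>0,\quad\sum_i\lambda_i\le1 .
\]
Take $C=H_1=H$, let $H_2$ be the space of square summable families $(v_i)$, and set
\begin{gather*}
f(x,y)=\ip{Mx}{y-x},\qquad F=0,\\
Ax=\bigl(\sqrt{\lambda_i}\ip{a_i}x\bigr)_i,\qquad Q=\{v:\ v_i\le\sqrt{\lambda_i}\,q_i\ \ \forall i\}.
\end{gather*}
Then $\|A\|\le1$ and $\Omega=\{0\}$. The bifunction $f$ is monotone, continuous, concave in $x$ and affine in $y$, so A1 and A2 hold. Condition A4 holds because $f(y,0)=0$ forces $y=0$. Also,
\[
h(x)=\tfrac12\sum_i\lambda_i(\ip{a_i}x-q_i)_+^2,\qquad\nabla h(x)=\sum_i\lambda_i(\ip{a_i}x-q_i)_+\,a_i .
\]

Consider the recurrence
\begin{equation}\label{rec}
z_k=x_k-\mu_k\nabla h(x_k),\qquad x_{k+1}=(I-\beta_kM)z_k=:G_k(x_k).
\end{equation}
The map $G_k$ fixes $0$ and is $(1+\beta_k^2)^{1/2}$-Lipschitz. Put $\Pi=\prod_k(1+\beta_k^2)^{1/2}<\infty$. If $\|x_0\|\le1$, then $\|z_k\|\le\Pi$ for all $k$.

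Dividing $x_0$ and all $q_i$ by $\Pi$ divides the whole orbit by $\Pi$. After this division $g_k=Mz_k$ has norm at most $1$, so $\alpha_k=\beta_k$ and \eqref{rec} is a run of Algorithm \ref{alg}. It thus suffices to construct orbits of \eqref{rec} with $\|x_0\|\le1$.

We compare these orbits with explicit sequences $\{p_k\}$. If $x_{k_0}=p_{k_0}$, the Lipschitz bound and induction give
\begin{equation}\label{shadow}
\|x_n-p_n\|\le\Pi\sum_{k=k_0}^{n-1}\|p_{k+1}-G_k(p_k)\| .
\end{equation}
This estimate also holds when $M$ is only assumed to satisfy $\ip{Mx}x\ge0$ and $\|M\|\le1$.

The idea of the lower bound is to let a rotation carry the iterate into a weakly penalized half-space that it has not visited before.

\begin{lemma}\label{ramp}
Let $H$ be finite-dimensional, let $S^*=-S$ with $\|S\|\le1/2$, and let $\xi$ be a unit vector. Define $p_n=\xi$ and $p_k=(I-\beta_kS)^{-1}p_{k+1}$ for $k<n$. Let $0<\delta\le1$ and $0\le k_0\le n-\ell_n$, and suppose that
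\[
\ip{p_k}\xi\le1-\delta\qquad(k_0\le k\le n-\ell_n).
\]
Take $M=S+\varepsilon I$ and the single constraint $(\xi,1-\delta,\lambda)$ with $\lambda=1/(4\Pi^2\ell_n)$. If $\varepsilon>0$ is small enough, the orbit of \eqref{rec} with $x_{k_0}=p_{k_0}$ satisfies
\[
r_n^2\ge\frac{\delta^2}{16\Pi^2\ell_n}.
\]
\end{lemma}

\begin{proof}
Since $\|(I-\beta_kS)v\|\ge\|v\|$, all $p_k$ lie in the unit ball. First let $\varepsilon=0$. Then
\[
p_{k+1}-G_k(p_k)=\mu_k(I-\beta_kS)\nabla h(p_k).
\]
This vanishes for $k_0\le k\le n-\ell_n$, and has norm at most $\Pi\lambda\delta$ for $n-\ell_n<k<n$. By \eqref{shadow}, $\|x_n-\xi\|\le\Pi^2\lambda\delta\ell_n=\delta/4$.

The point $x_n$ depends continuously on $\varepsilon$, so $\|x_n-\xi\|\le\delta/2$ for small $\varepsilon>0$. Then $r_n^2=\lambda(\ip\xi{x_n}-1+\delta)_+^2\ge\lambda\delta^2/4$.
\end{proof}

\begin{theorem}\label{lower}
For every choice of parameters satisfying C1--C3, there are runs with $\Omega=\{0\}$, $\|x_0\|\le1$, $F=0$ and exact subgradients of norm at most $1$, as follows.

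{\rm(i)} For each $m\ge2$ and each $n$ with $\tau_n\ge1$, a model problem on $\R^{2m}$ with one constraint has
\[
r_n^2\ge c\,\tau_n^{-4/(m-1)}/\ell_n .
\]
In particular, $r_n^2\ge c/\ell_n$ for $m=2+\lfloor\log n\rfloor$.

{\rm(ii)} For each positive sequence $\{\eta_n\}$ with $\liminf\eta_n=0$, a single model problem on a separable Hilbert space has
\[
\limsup_{n\to\infty}\ \ell_nr_n^2/\eta_n=\infty .
\]

{\rm(iii)} For each $n$ with $\tau_n\ge1$, a problem on $\R^2$ with a continuous pseudomonotone $f$ has $r_n^2\ge c/\ell_n$.
\end{theorem}

\begin{proof}
(i) Identify $\R^{2m}$ with $\mathbb C^m$. Let $\omega_1,\dots,\omega_m$ be independent and uniform on $[0,1/2]$, and put
\[
S=\operatorname{diag}(\mathrm i\omega_1,\dots,\mathrm i\omega_m),\qquad\xi=m^{-1/2}(1,\dots,1).
\]
The $j$-th coordinate of the point $p_k$ in Lemma \ref{ramp} is $m^{-1/2}\zeta_k(\omega_j)$, where
\[
\zeta_k(\omega)=\prod_{l=k}^{n-1}(1-\mathrm i\beta_l\omega)^{-1}\quad\text{has argument}\quad\Theta_k(\omega)=\sum_{l=k}^{n-1}\arctan(\beta_l\omega).
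\]

Fix $k\le n-\ell_n$ and put $t=\tau_n-\tau_k\ge1$. On $[0,1/2]$ we have $t/2\le\Theta_k'\le t$. So $\Theta_k(\omega_j)$ takes values in $[0,t/2]$ and has density at most $4/t$. Its reduction modulo $2\pi$ has density at most $(4/t)(1+t/(4\pi))\le5$.

A complex number with argument $\theta\in[-\pi,\pi]$ is at distance at least $|\theta|/\pi$ from $1$. Hence, for $\eta>0$,
\[
\mathbb E\exp\bigl(-|\zeta_k(\omega_j)-1|^2/\eta^2\bigr)\le5\int_\R\exp\bigl(-\theta^2/(\pi\eta)^2\bigr)\,d\theta\le28\eta .
\]
Since $m\|p_k-\xi\|^2=\sum_j|\zeta_k(\omega_j)-1|^2$, independence and Markov's inequality give
\[
\mathbb P(\|p_k-\xi\|\le\eta)\le\exp(m)(28\eta)^m\le(80\eta)^m .
\]

Take $\eta=10^{-5}\tau_n^{-1/(m-1)}$. Group the indices $k\le n-\ell_n$ by the value of $\lfloor\tau_k/\eta\rfloor$, and choose one index from each group. There are at most $2\tau_n/\eta$ groups, and
\[
(2\tau_n/\eta)(80\eta)^m=160\,(8\cdot10^{-4})^{m-1}<1 .
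\]
So for some frequencies, $\|p_k-\xi\|>\eta$ at all the chosen indices.

As $\|p_{k+1}-p_k\|\le\beta_k/2$, points from the same group differ by at most $\eta/2$. Therefore $\|p_k-\xi\|\ge\eta/2$ for all $k\le n-\ell_n$. Since $\|p_k\|\le1$, this gives $\ip{p_k}\xi\le1-\eta^2/8$. Apply Lemma \ref{ramp} with $k_0=0$ and $\delta=\eta^2/8$. The last assertion of (i) follows from $\tau_n\le n$.

\smallskip
(ii) Choose $n_1<n_2<\cdots$ with $\eta_{n_j}\le8^{-j}$ and $\ell_{n_j}\ge2^j$. For each $j$, take the example from (i) with $r_{n_j}^2\ge c/\ell_{n_j}$, and multiply its starting point and its offset $q$ by $2^{-j}$.

The weights of these examples sum to at most $1$, so their orthogonal sum is a model problem. Its starting point has norm at most $1$. The recurrence \eqref{rec} acts separately on each summand, and the squared residuals add. Hence $\ell_{n_j}r_{n_j}^2\ge c4^{-j}\ge c2^j\eta_{n_j}$.

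\smallskip
(iii) Take $H=\mathbb C$, $S=\mathrm i/2$, $\xi=1$ and $k_0=n-\ell_n$. The point $p_{k_0}$ has modulus less than $1$, and by Lemma \ref{ell}(i) its argument lies in $[1/4,1]$. So $\ip{p_{k_0}}\xi\le\cos(1/4)<1-\delta$ for $\delta=1/40$. Lemma \ref{ramp} provides $M$, a constraint, and an orbit from time $k_0$ with $r_n^2\ge c/\ell_n$.

It remains to hold the iterate near $x_{k_0}$ until time $k_0$. For $k<k_0$ put $x_k=(I-\vartheta\beta_kM)^{-1}x_{k+1}$. As $\vartheta\downarrow0$, these points tend to $x_{k_0}$, while their arguments differ from that of $x_{k_0}$. So for small $\vartheta\in(0,1)$ they lie in the unit disc, satisfy the constraint, and differ from all of $z_{k_0},\dots,z_{n-1}$. In particular $z_k=x_k$ for $k<k_0$.

Choose a continuous $\chi:\mathbb C\to[\vartheta,1]$ with $\chi(z_k)=\vartheta$ for $k<k_0$ and $\chi(z_k)=1$ for $k_0\le k<n$. The bifunction
\[
f(x,y)=\chi(x)\ip{Mx}{y-x}
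\]
is continuous and affine in $y$. It has the same sign as the model bifunction, so it satisfies A1, A2 and A4.

Our points obey \eqref{rec} with $\chi(z_k)M$ in place of $M$, and we continue them by this rule. The bound $\|z_k\|\le\Pi$ still holds. Dividing the orbit and the offset by $\Pi$, and replacing $\chi$ by $\chi(\Pi\,\cdot)$, gives the required run.
\end{proof}

\begin{corollary}\label{cordim}
In the setting of Theorem \ref{upperdim}, the bounds \eqref{dimension} hold for all $d\ge4$ and $n\ge4$. In particular, $W_{d_n}(n)\asymp n^{-s}$ if and only if $\liminf d_n/\log n>0$. Moreover, $nW_d(n)\to\infty$ for every fixed $d\ge12$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{upperdim}. For the lower bound, use Theorem \ref{lower}(i) with $m=\lfloor d/2\rfloor$, noting that $m-1\ge(d-3)/2$, $\ell_n\le Kn^s$ and $\tau_n\le Kn^{1-s}$. The two consequences follow from these bounds.
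\end{proof}

\section{Convergence of the equilibrium residual}\label{secequil}

\begin{theorem}\label{equil}
For parameters satisfying C1--C3, the following are equivalent.

{\rm(a)} $\liminf\ell_n\beta_n>0$.

{\rm(b)} $E_n\to0$ for every run and every $x^*\in\Omega$ such that $f(\cdot,x^*)$ and $F(\cdot,Ax^*)$ are uniformly continuous on bounded sets.

If {\rm(a)} fails, then {\rm(b)} fails for a model problem on a separable Hilbert space. If $\liminf n\beta_n=0$, its operator $M$ can be taken self-adjoint.
\end{theorem}

\begin{proof}[Proof that {\rm(a)} implies {\rm(b)}]
Let $\ell_n\beta_n\ge c_0>0$ for large $n$. Fix $0<\theta<1$ and put $p=\lfloor\theta\ell_n\rfloor$. Since $\ell_{n+p}\le2\ell_n$, for large $n$ we have
\[
\sum_{k=n}^{n+p}\beta_k\ge(p+1)\beta_{n+p}\ge c_0\theta/2 .
\]
By \eqref{energy} and A3, $\sum\beta_kE_k<\infty$. Hence $\min_{n\le k\le n+p}E_k\to0$.

Next, let $n-1\le k\le n+p$. Lemmas \ref{descent}(i) and \ref{ell}(iii) and Theorem \ref{upper} give
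\[
\|z_k-z_{n-1}\|^2\le(p+1)\sum_{j=n}^{n+p}\|\Delta_j\|^2\le K(p+1)\Bigl(h_{n-1}+\frac{p+1}{\ell_n^2}\Bigr)\le K\theta^2+o(1).
\]
Recall that $\|x_k-z_{k-1}\|\to0$ and $u_k=P_QAx_k$. It follows that $\{z_k:n\le k\le n+p\}$ and $\{u_k:n\le k\le n+p\}$ have diameters at most $K\theta$ for large $n$.

By uniform continuity, the oscillation of $E_k$ on $[n,n+p]$ is eventually smaller than any prescribed positive number, once $\theta$ is small. Therefore $E_n\to0$.
\end{proof}

\begin{proof}[Construction when {\rm(a)} fails]
The comparison sequence will alternate between two kinds of motion. During a \emph{drift} it follows a rotation and is hardly affected by the constraints. During a \emph{turn} the subgradient steps are negligible, and the constraints carry it through a direction in which the residual is large. Put $\varepsilon=1/(16\Pi)$.

\smallskip
\emph{The rotation.} Let $\nu$ be the law of the sum of two independent uniform variables on $[-1/2,1/2]$. Regard $V=L^2(\nu;\mathbb C)$ as a real Hilbert space. Choose $0<\sigma\le1/2$ with $\sigma^2\sum\beta_k^2\le\varepsilon$. Let $S$ be multiplication by $\mathrm i\sigma\omega$, and let $\xi(t)\in V$ be the unit vector $\omega\mapsto\exp(-\mathrm i\sigma t\omega)$. Then $S^*=-S$, $\|S\|\le\sigma$, and
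\begin{gather}
\|\xi(t+\beta)-(I-\beta S)\xi(t)\|\le\sigma^2\beta^2/2,\label{euler}\\
\ip{\xi(t)}{\xi(t')}=\kappa(t-t'),\qquad\kappa(t)=\Bigl(\frac{\sin(\sigma t/2)}{\sigma t/2}\Bigr)^2\ge0,\quad\kappa(0)=1.\notag
\end{gather}
Lemma \ref{ell}(iv) gives
\[
\sum_{k<n}\kappa(\tau_n-\tau_k)\le\ell_n\Bigl(1+\sum_{j\ge1}\frac4{\sigma^2j^2}\Bigr).
\]
So a suitable fixed integer multiple $m_n$ of $\ell_n$ satisfies
\begin{equation}\label{mn}
\sum_{k<n}\kappa(\tau_n-\tau_k)\le m_n,\qquad m_n\to\infty,\qquad\liminf m_n\beta_n=0 .
\end{equation}
If $\liminf n\beta_n=0$, we may instead take $\sigma=0$, $\kappa\equiv1$ and $m_n=n$. Then \eqref{euler} and \eqref{mn} still hold, and $S=0$.

Let $H=\bigoplus_{j\ge1}(V_j\oplus\R b_j)$, where $V_j$ is a copy of $V$ with curve $\xi_j$, and $b_j$ is a unit vector. Define $Mb_j=b_j$ and $M=S+\varrho_jI$ on $V_j$, with $\varrho_j\in(0,1/2]$ chosen below. This operator is admissible for a model problem, and it is self-adjoint if $\sigma=0$.

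\smallskip
\emph{The rounds.} We define the constraints and a sequence $\{p_k\}$ in the unit ball by induction. Round $j$ starts at a time $t_j$ from the point $R_j\xi_j(0)$, where $t_1=0$ and $R_1=1$. We suppress the index $j$ on most quantities belonging to this round.

Put $N=2^{j+3}$ and $\vartheta=\pi/(2N)$. First choose an integer $B\ge2$ with
\begin{equation}\label{B}
8/B+2N\bigl(2/B+\exp(-\underline\mu B)\bigr)\le\varepsilon2^{-j}.
\end{equation}
Using \eqref{mn}, choose $n_j>t_j$ and then $\varrho_j$ so that, with $m=m_{n_j}$,
\begin{equation}\label{nj}
m\ge\max\{1,t_j\},\qquad2B^{4N}m\beta_{n_j}\le\varepsilon2^{-j},\qquad\varrho_j\tau_{n_j}\le\varepsilon2^{-j}.
\end{equation}
The drift is
\[
p_k=R_j\xi_j(\tau_k-\tau_{t_j})\qquad(t_j\le k\le n_j).
\]

Let $\xi^-=\xi_j(\tau_{n_j}-\tau_{t_j})$ and $\xi^+=\xi_{j+1}(0)$. The vectors $\xi^-,b_j,\xi^+$ are orthonormal. Put $v_0=R_j\xi^-$ and, for $1\le i\le N$,
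\begin{align*}
v_i&=R_j(\cos\vartheta)^i\bigl(\cos(i\vartheta)\xi^-+\sin(i\vartheta)b_j\bigr),\\
v_{N+i}&=R_j(\cos\vartheta)^{N+i}\bigl(\cos(i\vartheta)b_j+\sin(i\vartheta)\xi^+\bigr),\\
a_i&=\sin(i\vartheta)\xi^--\cos(i\vartheta)b_j,\\
a_{N+i}&=\sin(i\vartheta)b_j-\cos(i\vartheta)\xi^+ .
\end{align*}
The addition formulas give, for $1\le i\le i'\le2N$,
\begin{equation}\label{chain}
v_{i-1}-v_i=\|v_{i-1}\|\sin\vartheta\;a_i,\qquad\ip{a_i}{v_i}=0,\qquad\ip{a_i}{v_{i'}}\le0 .
\end{equation}
The constraints of round $j$ are $(a_i,0,\lambda_i)$ with $\lambda_i=B^{1-2i}/m$, for $1\le i\le2N$. Their total weight is at most $2/(Bm)$. By \eqref{B}, the weights of all rounds sum to less than $1$.

The turn starts at time $n_j$ and has $2N$ stages. Stage $i$ starts at $v_{i-1}$ and consists of $B^{2i}m$ steps
\begin{equation}\label{stage}
p_{k+1}=v_i+(1-\mu_k\lambda_i)(p_k-v_i)=p_k-\mu_k\lambda_i\ip{a_i}{p_k}_+a_i,
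\end{equation}
except that the result of its last step is replaced by $v_i$. This replacement moves the point by at most $\exp(-\underline\mu B)$.

The turn has at most $2B^{4N}m$ steps. It ends at a time $t_{j+1}$ at the point $R_{j+1}\xi_{j+1}(0)$, where
\[
R_{j+1}=R_j(\cos\vartheta)^{2N}\ge R_j\bigl(1-\pi^2/(4N)\bigr).
\]
Since $\sum_{j\ge1}\pi^22^{-j-5}<1/2$, all $R_j$ are at least $1/2$.

\smallskip
\emph{The total error.} Let $D_k=\|p_{k+1}-G_k(p_k)\|$. In the drift of round $j$, inequality \eqref{euler} gives
\begin{equation}\label{Ddrift}
D_k\le\sigma^2\beta_k^2/2+\varrho_j\beta_k+2\|\nabla h(p_k)\| .
\end{equation}
In a turn, since $\|p_k-\mu_k\nabla h(p_k)\|\le1$,
\begin{equation}\label{Dturn}
D_k\le\beta_k+\|p_{k+1}-p_k+\mu_k\nabla h(p_k)\| .
\end{equation}
By \eqref{nj} and the choice of $\sigma$, the terms in \eqref{Ddrift} and \eqref{Dturn} that contain $\beta_k$ sum to at most $3\varepsilon$ over all rounds. We split the remaining terms among the constraints by the triangle inequality. The constraints of round $j$ contribute as follows.

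\emph{Before their turn.} For $k<t_j$ use $\ip{a_i}{p_k}_+\le1$. For $t_j\le k<n_j$ use $\ip{a_i}{p_k}_+\le\kappa(\tau_{n_j}-\tau_k)$. By \eqref{mn} and \eqref{nj}, the contribution is at most
\[
2\cdot\frac2{Bm}\,(t_j+m)\le\frac8B .
\]

\emph{During their turn.} In stage $i$ the point $p_k$ lies on the segment $[v_{i-1},v_i]$. By \eqref{chain}, it satisfies the constraints of index less than $i$. The term of constraint $i$ is cancelled by \eqref{stage}, up to the final replacement. The constraints of larger index have total weight at most $2B^{-1-2i}/m$, so they contribute at most $2/B$ during the stage. The whole turn thus contributes at most $2N(2/B+\exp(-\underline\mu B))$.

\emph{After their turn.} For $k\ge t_{j+1}$, the point $p_k$ is orthogonal to $V_j\oplus\R b_j$. Its component in $V_{j+1}$ is a nonnegative multiple of some $\xi_{j+1}(t)$. Since $\kappa\ge0$, we have $\ip{\xi^+}{p_k}\ge0$, and hence $\ip{a_i}{p_k}\le0$ for all $i$. The contribution is zero.

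Adding these bounds and using \eqref{B}, we obtain $\sum_kD_k\le4\varepsilon$.

\smallskip
\emph{Conclusion.} Start \eqref{rec} at $x_0=p_0$. By \eqref{shadow}, $\|x_k-p_k\|\le1/4$ for all $k$. In each round $j$ there is a time $k$ with $p_{k+1}=v_N$, and $\ip{v_N}{b_j}\ge R_{j+1}\ge1/2$. At this time
\[
(1-\beta_k)\ip{z_k}{b_j}=\ip{x_{k+1}}{b_j}\ge1/4 .
\]
Hence $|f(z_k,0)|=\ip{Mz_k}{z_k}\ge\ip{z_k}{b_j}^2\ge1/16$.

After division by $\Pi$ we have a run with $\limsup E_n\ge1/(16\Pi^2)$. The function $f(\cdot,0)$ is Lipschitz on bounded sets, so (b) fails.
\end{proof}

We can now answer the question of Sect.~\ref{intro}.

\begin{corollary}\label{harmonic}
Under C1--C3, every run satisfies $r_n=O(n^{-1/2})$ if and only if $\sup n\beta_n<\infty$. This property and Theorem \ref{equil}{\rm(b)} hold together if and only if $\beta_n\asymp1/n$.
\end{corollary}

\begin{proof}
If $(n+1)\beta_n\le K$ for all $n$, then Lemma \ref{ell}(ii) gives $n-\ell_n\le K\ell_n$. So $\ell_n\asymp n$, and Theorem \ref{upper} gives $r_n=o(n^{-1/2})$.

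If $\sup n\beta_n=\infty$, the same lemma gives $\liminf\ell_n/n=0$. Theorem \ref{lower}(ii) with $\eta_n=\ell_n/n$ then yields a run with $\limsup nr_n^2=\infty$.

Finally, when $\ell_n\asymp n$, condition (a) of Theorem \ref{equil} reads $\liminf n\beta_n>0$.
\end{proof}

\section{Further remarks}\label{remarks}

\begin{remark}
The examples do not depend on a poor estimate of $\|A\|$ or on small singular values. Replace $A$ by the isometry $x\mapsto(Ax,(I-A^*A)^{1/2}x)$ and $Q$ by $Q\times H$. This changes neither $h$ nor the iterates. The lower bounds therefore cover the choice $\mu_n=1/\|A\|^2$ made in the experiments of \cite{H}.
\end{remark}

\begin{remark}
The slowdown concerns the last iterate only. By \eqref{energy} and convexity, both the best of $x_0,\dots,x_{n-1}$ and their mean have feasibility residual $O(n^{-1/2})$.
\end{remark}

\begin{remark}
Among model problems with constant $\mu_n=\mu$, the slowdown requires a rotation. Let $M$ be self-adjoint, and consider a run given by \eqref{rec}. Put $\varphi(x)=\frac12\ip{Mx}x$ and $\Psi_n=\mu h+\beta_n\varphi$. Then
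\[
x_{n+1}=x_n-\nabla\Psi_n(x_n)+e_n,\qquad e_n=\beta_n\mu M\nabla h(x_n),
\]
and $\|e_n\|^2\le2\beta_n^2\Psi_n(x_n)$. For large $n$, the gradient $\nabla\Psi_n$ is $\frac32$-Lipschitz, so
\begin{align*}
\Psi_{n+1}(x_{n+1})&\le\Psi_n(x_n)+\ip{e_n}{x_{n+1}-x_n}-\tfrac14\|x_{n+1}-x_n\|^2\\
&\le(1+2\beta_n^2)\Psi_n(x_n).
\end{align*}
The sequence $\Psi_n(x_n)$ is summable, by \eqref{energy} and $\varphi(x_n)\le\varphi(z_{n-1})$. It is therefore $o(1/n)$, and $r_n=o(n^{-1/2})$.

The failure of $E_n\to0$ needs no rotation when $\liminf n\beta_n=0$. In that case the run of Theorem \ref{equil} is also a run for $f(x,y)=\varphi(y)-\varphi(x)$. The values of a convex quadratic objective then fail to converge to its minimum.
\end{remark}

\begin{remark}
Condition (a) of Theorem \ref{equil} is strictly stronger than $\liminf n\beta_n>0$. Take $\beta_0=1$ and $\beta_n=1/j!$ for $j!\le n<(j+1)!$, $j\ge1$. Then C1 holds and $n\beta_n\ge1$ for $n\ge1$. At $n=(j+1)!$, however, $\ell_n=j!$ and $\ell_n\beta_n=1/(j+1)$.
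\end{remark}

\section{Conclusions}

Under C1--C3 and A1--A4, the sharp feasibility rate of Algorithm \ref{alg} on solvable problems in Hilbert space is $o(\ell_n^{-1/2})$. Uniformly continuous equilibrium residuals always vanish exactly when $\liminf\ell_n\beta_n>0$. Harmonic steps performed worst in the experiments of \cite{H}, yet theirs is the only order that guarantees both the CQ rate and a vanishing equilibrium residual.

For monotone problems in dimension $d$, in the setting of Theorem \ref{upperdim}, we have determined the gain in the exponent only up to a constant factor. Its exact value remains open, as does the case of step sequences that are not nonincreasing.

\end{document}
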